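# Conformity, independence and sensitivity analysis: a representation theorem for calculi of uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider calculi of uncertainty on finite spaces: arbitrary classes of models, with coherent betting rates and an associative rule for combining a marginal model with conditional ones. We assume non-degeneracy, meaning that some event has lower probability above zero and upper probability below one. We prove that the irrelevant products of such a calculus are conforming with independence if and only if all its betting rates are lower envelopes of constant odds-ratio models centred on one fixed panel of precise Bayesian experts. The panel is unique. If some event has a precise probability in $(0,1)$, the representation reduces to ordinary Bayesian sensitivity analysis. If the models are themselves lower previsions and form a closed class, the panel has a single expert.

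**Keywords.** Coherent lower previsions, conformity, epistemic independence, sensitivity analysis, constant odds-ratio model, strong product.

## 1 Introduction

A coherent lower prevision can be read directly, as a list of betting rates, or through Bayesian sensitivity analysis, as the lower envelope of a number of precise models. For a single unconditional model the two readings are mathematically equivalent. They part when models are combined, and epistemic independence is one of Walley's main illustrations of the difference [14, Chapter 9].

Miranda and Zaffalon [11] approached the combination of models through *conformity*: the joint should give back the marginal and conditional models from which it was built. They considered a marginal together with a conditional model, two marginals under irrelevance, and two marginals under independence. On finite spaces the smallest conforming joints, when they exist, are the marginal extension, the irrelevant natural extension and the independent natural extension. To obtain a sensitivity analysis interpretation they used an additional dominance condition.

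In precise probability one product rule serves for all three problems. This is no longer so for the constructions above, because the marginal extension of an irrelevant conditional model is in general not an independent product. We ask which theories of uncertainty have *one* rule that conforms in all three senses.

To leave the answer open, we allow the models of a theory to be objects of any kind. We require that they can be compounded associatively, that an experiment on whose outcome nothing depends can be omitted, and that they determine coherent betting rates. We call this structure a *calculus* (Definition 3). Walley's theory with the marginal extension is an example. We work on finite spaces and assume that the calculus is *non-degenerate*: in at least one model, at least one event has lower probability above zero and upper probability below one.

Our main result, Theorem 2, says that such a calculus is conforming with independence exactly when it is represented by a panel of Bayesian experts. Each expert assigns a precise probability to every model, obeys the law of total probability, and pays a fixed rate of tax on gains. The betting rates of the calculus are those on which all the experts agree. We assume no reference probabilities, exchangeability or continuity of the rule, and zero probabilities are allowed.

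We draw three consequences for non-degenerate conforming calculi. One event with a precise probability in $(0,1)$ removes all the taxes, and the dominance condition of [11] then follows. Unless all the betting rates are precise, the product cannot always be the strong product, nor always the independent natural extension. Finally, if the models are a closed class of lower previsions, they are the constant odds-ratio models with one common tax rate. This last statement is an imprecise analogue of Cox's theorem [2].

The closest earlier work is that of Halpern [8] and of Liell-Cock and Staton [10], who obtain well-behaved product rules by replacing sets of probabilities with indexed families. The latter also show that their construction admits no further identifications. Theorem 2 goes in the converse direction: it recovers the indexed family from the rule, and shows that taxes are the only other freedom in the betting rates. Envelopes of stochastic products have been characterised by dominance [7, 16], and strong independence has been derived from stability under changes of belief [3, 12] or from exchangeability [4]. Wasserman [15] characterised constant odds-ratio neighbourhoods of given probabilities by invariance under updating and marginalisation; here the existence of the centres is part of the conclusion. In the precise case, Bloch and Fritz [1] characterise product measures by their behaviour under maps.

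Section 2 recalls the notions we need, and Section 3 defines calculi and panels. In Section 4 we construct the experts from a weak assumption on irrelevant products. Section 5 contains the main theorem and Section 6 its consequences. We close with some remarks in Section 7.

## 2 Preliminaries

### 2.1 Coherent lower previsions

We refer to [14] for the general theory. All possibility spaces are finite and non-empty, and we identify a linear prevision with its mass function. We write $\pi P$ for the image of $P$ under a map $\pi$.

A *coherent lower prevision* $\underline P$ on the gambles $f:\mathcal X\to\mathbb R$ is the lower envelope of a unique non-empty compact convex set $\mathcal M(\underline P)$ of linear previsions, its *credal set*. The upper envelope is denoted by $\overline P$. We shall also use the closed convex cone
$$\mathcal C(\underline P):=\{\lambda P:\lambda\ge 0,\ P\in\mathcal M(\underline P)\}.$$
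We call $\underline P$ *positive* when $\underline P(x)>0$ for every $x$.

**Definition 1.** Consider coherent lower previsions $\underline P$ on $\mathcal X\times\mathcal Y$ and $\underline P_x$ on $\mathcal Y$, for $x\in\mathcal X$. Then $\underline P$ is *coherent with* the conditional models $(\underline P_x)_x$ when
$$\underline P\big(I_x(g-\underline P_x(g))\big)=0\tag{GBR}$$
for every $x$ and every gamble $g$ on $\mathcal Y$.

Equivalently, for every $x$,
$$\{Q(x,\cdot):Q\in\mathcal C(\underline P)\}\subseteq\mathcal C(\underline P_x),\quad\text{with equality if }\underline P(x)>0.\tag{1}$$
Indeed, the inclusion is the inequality $\ge$ in (GBR), and the opposite inequality is automatic when $\underline P(x)=0$. When $\underline P(x)>0$, the conditionals $Q(\cdot|x)$ with $Q\in\mathcal M(\underline P)$ form a compact convex set. Its lower envelope, the *conditional natural extension* $\underline E(\cdot|x)$, is the only solution of (GBR) [14, Section 6.4].

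### 2.2 Conformity and products

We need the definition from [11] only for positive marginals.

**Definition 2.** A coherent lower prevision on $\mathcal X\times\mathcal Y$ with positive marginals $\underline P_{\mathcal X},\underline P_{\mathcal Y}$ is *conforming with independence* when $\underline E(\cdot|x)=\underline P_{\mathcal Y}$ and $\underline E(\cdot|y)=\underline P_{\mathcal X}$ for all $x,y$.

The *strong product* $\underline P_{\mathcal X}\boxtimes\underline P_{\mathcal Y}$ of two arbitrary marginals is the lower envelope of the products $P\times P'$ of elements of their credal sets. The *independent natural extension* $\underline P_{\mathcal X}\otimes\underline P_{\mathcal Y}$ has as its credal set the linear previsions $Q$ such that $Q(x,\cdot)\in\mathcal C(\underline P_{\mathcal Y})$ and $Q(\cdot,y)\in\mathcal C(\underline P_{\mathcal X})$ for all $x,y$; see [14, Section 9.3] and [5].

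### 2.3 Constant odds-ratio models

For a linear prevision $P$ and $1\le\kappa<\infty$, let
$$\mathcal O(P,\kappa):=\{hP/P(h): h \text{ a gamble},\ 1\le h\le\kappa\}.$$
This is the credal set of the *constant odds-ratio model* [14, Section 2.9.4]. It describes a Bayesian with prevision $P$ whose gains are taxed at the rate $1-1/\kappa$. In particular, $\mathcal O(P,1)=\{P\}$. Averaging $h$ over the fibres of a map $\pi$ shows that
$$\pi\,\mathcal O(P,\kappa)=\mathcal O(\pi P,\kappa).\tag{2}$$

## 3 Calculi and panels

Suppose that for every space $\mathcal X$ we have a set $T(\mathcal X)$ of *models*, including a model $\delta_x$ of certainty for each $x\in\mathcal X$. Suppose also that from $s\in T(\mathcal X)$ and a family $(t_x)_{x\in\mathcal X}$ in $T(\mathcal Y)$ we can form a *compound* model $s[t_x]_x\in T(\mathcal Y)$. It describes the final outcome when we first obtain $x$ from $s$ and then $y$ from $t_x$.

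The *image* of $s$ under a map $\pi$, and the *joint* of $s$ and $(t_x)_x$, are
$$\pi s:=s[\delta_{\pi(x)}]_x,\qquad s\ltimes(t_x)_x:=s\big[t_x[\delta_{(x,y)}]_y\big]_x.$$

**Definition 3.** A *calculus* is such a system, together with a coherent lower prevision $\underline P_s$ on $\mathcal X$ for every $s\in T(\mathcal X)$, satisfying:

- (T1) $\delta_{x_0}[t_x]_x=t_{x_0}$ and $s[\delta_x]_x=s$;
- (T2) $(s[t_x]_x)[r_y]_y=s[t_x[r_y]_y]_x$;
- (T3) $s[t_x]_x=t$ if $t_x=t$ for all $x$;
- (T4) $\underline P_{\pi s}(f)=\underline P_s(f\circ\pi)$ for every map $\pi$ and gamble $f$;
- (T5) the lower prevision of $s\ltimes(t_x)_x$ is coherent with $(\underline P_{t_x})_x$.

Axioms (T1)–(T3) are those of an affine monad, restricted to finite sets [6, 10]. Commutativity is not assumed. Different models may have the same lower prevision, so a model can carry more information than its betting rates.

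We write $\mathcal M_s$ and $\mathcal C_s$ for the credal set and the cone of $\underline P_s$. Thus (T4) says that $\mathcal M_{\pi s}=\pi\mathcal M_s$. A model is *positive* when its lower prevision is. A *coin* is a positive model on $\{0,1\}$, and the calculus is *non-degenerate* when it has a coin. By (T4), this is the condition stated in the Introduction.

When $t_x=t$ for all $x$, the joint is called the *irrelevant product* and denoted by $st$. From (T1) and (T2),
$$(\pi s)[r_y]_y=s[r_{\pi(x)}]_x,\qquad (st)[r_{xy}]_{(x,y)}=s[t[r_{xy}]_y]_x.$$
Together with (T3), these identities give the following rules.

- (R1) The product is associative, and the only model $1$ on a one-point space is its unit. The marginals of $st$ are $s$ and $t$, and the first marginal of $s\ltimes(t_x)_x$ is $s$.
- (R2) $\sigma(\pi s)=(\sigma\circ\pi)s$ and $(\pi\times\sigma)(st)=(\pi s)(\sigma t)$.
- (R3) Given maps $\pi_x:\mathcal Y\to\mathcal Z$, the map $(x,y)\mapsto(x,\pi_x(y))$ sends $st$ to $s\ltimes(\pi_xt)_x$. In particular, it sends $st$ to $sr$ if $\pi_xt=r$ for every $x$.

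We write $s^n$ for the product of $n$ copies of $s$.

**Example 1.** Let $T(\mathcal X)$ consist of all coherent lower previsions, with $\underline P_s:=s$ and $s[t_x]_x(f):=s(x\mapsto t_x(f))$. The joint is the marginal extension, so (T5) holds by [14, Theorem 6.7.2]. The other axioms are immediate. If $b$ is a precise fair coin and $t$ is vacuous on $\{0,1\}$, then $\mathcal M_{bt}$ contains the uniform distribution on the diagonal. Hence the second outcome need not be irrelevant to the first. ◊

Next we say what a sensitivity analysis interpretation of a whole calculus is.

**Definition 4.** An *expert* $\phi$ assigns to every model $s$ a linear prevision $\phi_s$ on the same space, in such a way that $\phi_{\delta_x}(x)=1$ and
$$\phi_{s[t_x]_x}=\sum_x\phi_s(x)\,\phi_{t_x}.$$
The experts form a compact space under pointwise convergence. A *panel* is a non-empty compact set $K$ of pairs $(\phi,\kappa)$, with $\phi$ an expert and $1\le\kappa<\infty$, that contains $(\phi,\kappa')$ whenever it contains $(\phi,\kappa)$ and $1\le\kappa'\le\kappa$. It *represents* the calculus when
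$$\mathcal M_s=\operatorname{conv}\bigcup_{(\phi,\kappa)\in K}\mathcal O(\phi_s,\kappa)\quad\text{for every model }s.\tag{3}$$

An expert satisfies $\phi_{\pi s}=\pi\phi_s$ and gives the joint $s\ltimes(t_x)_x$ the mass function $\phi_s(x)\phi_{t_x}(y)$. In particular, $\phi_{st}=\phi_s\times\phi_t$.

**Proposition 1.** *Let $K$ be a panel for a system satisfying (T1)–(T3). Then Eq. (3) defines a calculus, in which $\underline P_{st}$ and $\underline P_{ts}$ agree up to the order of the coordinates.*

*Proof.* The union in (3) is compact, so its convex hull is a credal set. Axiom (T4) follows from (2).

For (T5), the cone of the joint is generated by the functions $h(x,y)\phi_s(x)\phi_{t_x}(y)$ with $(\phi,\kappa)\in K$ and $1\le h\le\kappa$. Their sections at $x$ lie in $\mathcal C_{t_x}$. If $\underline P_s(x)>0$, then $\phi_s(x)>0$ throughout $K$, so these sections generate $\mathcal C_{t_x}$. This is (1). The last claim follows from $\phi_{st}=\phi_s\times\phi_t$. □

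**Example 2.** Let a model be a family $(P_i)_{i\in I}$ of linear previsions, and compound models index by index, as in [8, 10]. Evaluation at $i$ is an expert $\phi^i$. Given a bounded family of numbers $\kappa_i\ge1$, the closure of $\{(\phi^i,\kappa):i\in I,\ 1\le\kappa\le\kappa_i\}$ is a panel. If $I=\mathbb N$ and all $\kappa_i=1$, every coherent lower prevision is $\underline P_s$ for some $s$. Representability therefore restricts how lower previsions are combined, and excludes no individual lower prevision. ◊

## 4 Irrelevant products

By (T5), the first outcome of $st$ is irrelevant to the second. We shall consider two conditions in the opposite direction.

**Definition 5.** A calculus satisfies *backward irrelevance* when
$$Q(\cdot,y)\in\mathcal C_s\quad\text{for all models }s,t,\text{ all }Q\in\mathcal M_{st}\text{ and all }y.\tag{4}$$
A coin $b$ has *bounded dilation* when there are $0<\beta\le\alpha<\infty$ such that
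$$\beta\,Q(0,y)\le Q(1,y)\le\alpha\,Q(0,y)\quad\text{for all models }t,\text{ all }Q\in\mathcal M_{bt}\text{ and all }y.\tag{5}$$
We then put $\rho:=\alpha/\beta$.

Condition (5) allows a later experiment to dilate the probability interval of the coin [13], but only within fixed bounds. Under (4), every coin satisfies (5), with $\beta$ and $\alpha$ its lower and upper odds.

The first step shows that one such coin constrains every model.

**Lemma 1.** *Assume (5). If $\pi,\pi':\mathcal X\to\mathcal Y$ and $s\in T(\mathcal X)$ satisfy $\pi s=\pi's$, then $\pi P\le\rho\,\pi'P$ for every $P\in\mathcal M_s$.*

*Proof.* Put $r:=\pi s$. Since $\underline P_b(0)>0$, (T5) and (1) give some $Q\in\mathcal C_{bs}$ with $Q(0,\cdot)=P$. Let $R:=Q(1,\cdot)$.

Consider the two maps on $\{0,1\}\times\mathcal X$ that keep the coin, apply $\pi$ when it shows $1$, and apply $\pi$ or $\pi'$, respectively, when it shows $0$. By (R3), both send $bs$ to $br$. Hence both images of $Q$ belong to $\mathcal C_{br}$, and (5) yields
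$$\beta\,\pi P\le\pi R\le\alpha\,\pi'P.\qquad\square$$

The next step uses an average to obtain distributions that depend only on the model, and not on the map by which it is obtained. Fix $s\in T(\mathcal X)$. A *consistent family* for $s$ is a choice of $\Psi(t,r)\in\mathcal M_{tsr}$, for every pair of models $t,r$, such that
$$\Psi(\pi t,\sigma r)=(\pi\times\mathrm{id}\times\sigma)\Psi(t,r)\quad\text{for all maps }\pi,\sigma.\tag{6}$$

**Lemma 2.** *Assume (5). For every $P\in\mathcal M_s$ there is a consistent family with $\Psi(1,1)=P$.*

*Proof.* The product of the sets $\mathcal M_{tsr}$ is compact. It therefore suffices to satisfy $\Psi(1,1)=P$ together with any finite number of instances of (6), up to an arbitrarily small error.

Let $w$ be the product of $1$ and of all the models that occur as arguments of $\Psi$ in these instances. For each factor $t$, let $p_t$ be the corresponding projection, so that $p_tw=t$. By (T4), there is some $Q\in\mathcal M_{w^nsw^n}$ whose middle marginal is $P$. Denote the coordinates by $U_1,\dots,U_n,X,V_1,\dots,V_n$.

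For factors $t,r$ of $w$, let $\Psi(t,r)$ be the average, over $i=1,\dots,n$, of the distributions of $(p_tU_i,X,p_rV_i)$ under $Q$. It belongs to $\mathcal M_{tsr}$ by (R1), (R2), (T4) and convexity, and $\Psi(1,1)=P$. Choose the other values of $\Psi$ arbitrarily.

Consider one of the given instances of (6), and put
$$Z_i^{+}:=(\pi p_tU_i,\ \sigma p_rV_i),\qquad Z_i^{-}:=(p_{\pi t}U_i,\ p_{\sigma r}V_i).$$
The error in (6), tested on an indicator $g$, is the absolute value of
$$\Delta:=\frac1n\sum_{i=1}^nQ\big(g(X,Z_i^+)-g(X,Z_i^-)\big).$$

For every choice of signs $e\in\{+1,-1\}^n$, the map $(X,Z_1^{e_1},\dots,Z_n^{e_n})$ sends $w^nsw^n$ to the same model. Indeed, by (R2) the image is $(\pi t)^ns(\sigma r)^n$, with its coordinates rearranged in a way that does not depend on $e$. Lemma 1 thus bounds the distribution of this map by $\rho$ times that of $(X,Z_1^+,\dots,Z_n^+)$. Writing $\mathbb E_e$ for the uniform average over the signs, we obtain
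$$
\begin{aligned}
\frac{|\Delta|}{2}
&=\Big|\mathbb E_e\,Q\Big(\frac1n\sum_ie_i\,g(X,Z_i^{e_i})\Big)\Big|
\le\mathbb E_e\,Q\Big(\Big|\frac1n\sum_ie_i\,g(X,Z_i^{e_i})\Big|\Big)\\
&\le\rho\,Q\Big(\mathbb E_e\Big|\frac1n\sum_ie_i\,g(X,Z_i^{+})\Big|\Big)
\le\frac{\rho}{\sqrt n}.
\end{aligned}
$$
The last inequality holds because $\mathbb E_e(\sum_ie_ia_i)^2\le n$ for any fixed $a_i\in[0,1]$. It remains to take $n$ large. □

We can now construct the experts. The method, which splits an extreme point by conditioning, is that of Hewitt and Savage's proof of de Finetti's theorem [9].

**Proposition 2.** *Assume (5), and let $P$ be an extreme point of $\mathcal M_s$. There is an expert $\phi$ such that $\phi_t\in\mathcal M_t$ for every model $t$ and*
$$\rho^{-1}\phi_s\le P\le\rho\,\phi_s.\tag{7}$$
*If (4) also holds, $\phi$ can be chosen so that, in addition,*
$$\phi_t\times P\times\phi_r\in\mathcal M_{tsr}\quad\text{for all models }t,r.\tag{8}$$

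*Proof.* The consistent families for $s$ form a compact convex set $\mathcal S$. By Lemma 2 and the extremality of $P$, those with $\Psi(1,1)=P$ form a non-empty closed face. By the Krein–Milman theorem, this face contains an extreme point $\Psi$ of $\mathcal S$.

Let $\phi_t\in\mathcal M_t$ be the first marginal of $\Psi(t,r)$. By (6), it does not depend on $r$, and $\phi_{\pi t}=\pi\phi_t$.

Fix $u\in T(\mathcal Z)$. The $\mathcal Z$-marginal of $\Psi(ut,r)$ is $\phi_u$. For each $z$ with $\phi_u(z)>0$, define
$$\Psi^z(t,r):=\Psi(ut,r)(\cdot\,|z).$$
This belongs to $\mathcal M_{tsr}$, by (T5) applied to the product $u(tsr)$. The family $\Psi^z$ satisfies (6), because $(\mathrm{id}\times\pi)(ut)=u(\pi t)$. Applying (6) to the projection from $ut$ to $t$ gives $\Psi=\sum_z\phi_u(z)\Psi^z$. Since $\Psi$ is extreme, every $\Psi^z$ equals $\Psi$. In other words,
$$\Psi(ut,r)=\phi_u\times\Psi(t,r).\tag{9}$$
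In particular, $\phi_{ut}=\phi_u\times\phi_t$.

The model $\delta_x$ is an image of $1$, so $\phi_{\delta_x}(x)=1$. If $t$ is a model on $\{1,\dots,m\}$, then by (R1) and (R3) the compound $t[r_y]_y$ is the image of $t\,r_1\cdots r_m$ under $(y,z_1,\dots,z_m)\mapsto z_y$. As $\phi$ preserves products and images, it assigns $\sum_y\phi_t(y)\phi_{r_y}$ to this compound. Thus $\phi$ is an expert.

By (9), $\phi_s\times P=\Psi(s,1)\in\mathcal M_{ss}$. Both projections send $ss$ to $s$, so Lemma 1 gives (7).

Assume now (4). Applied to the product $(tsr)u$, it allows us to repeat the argument for (9), conditioning this time on the last coordinate. We obtain $\Psi(t,ru)=\Psi(t,r)\times\phi'_u$, where $\phi'_u$ is the last marginal of $\Psi(1,u)$. Hence $\phi'$ also preserves products, and
$$\Psi(t,r)=\phi_t\times P\times\phi'_r.$$
Finally, apply Lemma 1 to $\Psi(t^n,t^n)$ and the two outer projections of $t^nst^n$. It gives $\phi_t(y)^n\le\rho\,\phi'_t(y)^n$ for every $n$ and $y$. Therefore $\phi_t\le\phi'_t$, and the two mass functions coincide. This proves (8). □

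We deduce a characterisation of the calculi that lie within a bounded factor of sensitivity analysis.

**Theorem 1.** *For a non-degenerate calculus, the following are equivalent.*

*(a) Some coin has bounded dilation.*

*(b) Every coin has bounded dilation.*

*(c) There are a set $L$ of experts and a constant $\kappa<\infty$ such that, for every model $s$,*
$$\operatorname{conv}\{\phi_s:\phi\in L\}\subseteq\mathcal M_s\subseteq\operatorname{conv}\bigcup_{\phi\in L}\mathcal O(\phi_s,\kappa).$$

*Under (a) we may take $\kappa=\rho^2$.*

*Proof.* Assume (a), and let $L$ be the set of experts with $\phi_t\in\mathcal M_t$ for all $t$. By Proposition 2, every extreme point of $\mathcal M_s$ lies in $\mathcal O(\phi_s,\rho^2)$ for some $\phi\in L$. This gives (c).

Assume (c), and let $b$ be a coin whose odds range over $[\beta_0,\alpha_0]$. For $\phi\in L$, every element of $\mathcal O(\phi_b\times\phi_t,\kappa)$ satisfies the inequalities in (5) with $\beta=\beta_0/\kappa$ and $\alpha=\kappa\alpha_0$. They are preserved by convex combinations, so (b) holds. Lastly, (b) implies (a) because a coin exists. □

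## 5 Independent products

We turn to the exact representation. Miranda and Zaffalon showed that zero lower probabilities obstruct conformity with independence [11, Proposition 5]. Accordingly, we require it only where this obstacle is absent.

**Definition 6.** A calculus is *conforming* when $\underline P_{st}$ is conforming with independence for all positive models $s,t$.

**Lemma 3.** *A non-degenerate conforming calculus satisfies backward irrelevance.*

*Proof.* For positive $s,t$, condition (4) follows from Definition 2. We reduce the general case to this one.

By (T5) and (1), a product of positive models is positive. For the same reason, if $b$ is a coin and $\theta:=\max\{\overline P_b(0),\overline P_b(1)\}<1$, every point has upper probability at most $\theta^n$ under $b^n$. Taking images of $b^n$, we find a positive model on every space and, for every $\varepsilon>0$, a coin $c$ with $\overline P_c(1)\le\varepsilon$.

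Given $s\in T(\mathcal X)$, choose a positive $u\in T(\mathcal X)$. Let $s'$ be the image of $csu$ under the map that reports the outcome of $s$ if $c$ shows $0$, and that of $u$ otherwise. Since $cu$ is positive, so is $s'$. By (T4), every element of $\mathcal M_{s'}$ is within $\varepsilon$ of an element of $\mathcal M_s$, in the supremum norm on mass functions. Given $t$, construct $t'$ from a product $ctv$ in the same manner.

Any $Q\in\mathcal M_{st}$ is a marginal of some element of $\mathcal M_{(csu)(ctv)}$. The image $Q'\in\mathcal M_{s't'}$ of that element is within $2\varepsilon$ of $Q$. Since $s',t'$ are positive, $Q'(\cdot,y)=Q'(y)P'$ for some $P'\in\mathcal M_{s'}$. Hence $Q(\cdot,y)$ is within $3\varepsilon$ of the closed cone $\mathcal C_s$, and we let $\varepsilon\to0$. □

**Theorem 2.** *For a non-degenerate calculus, the following are equivalent.*

*(a) The calculus is conforming.*

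*(b) For all models $s,t$, the lower prevision $\underline P_{st}$ is coherent both with the conditional model $\underline P_t$ given the first coordinate and with the conditional model $\underline P_s$ given the second.*

*(c) For all models $s,t$, the lower previsions $\underline P_{st}$ and $\underline P_{ts}$ agree up to the order of the coordinates.*

*(d) The calculus is represented by a panel.*

*When they hold, the panel is unique and equal to*
$$K^*:=\{(\phi,\kappa):\mathcal O(\phi_t,\kappa)\subseteq\mathcal M_t\text{ for every model }t\}.$$

*Proof.* Proposition 1 shows that (d) implies (c), and (T5) that (c) implies (b). By (1), (b) implies (a).

*Existence.* Assume (a) and fix a coin $b$. By Lemma 3 we have (4), and hence (5), with $\rho$ the ratio of the upper to the lower odds of $b$.

Let $P$ be an extreme point of some $\mathcal M_s$, and take the expert $\phi$ from Proposition 2. By (7), $P$ and $\phi_s$ have the same support. Let $x^+$ and $x^-$ maximise and minimise $P/\phi_s$ on this support, and put
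$$\kappa:=\frac{P(x^+)\,\phi_s(x^-)}{\phi_s(x^+)\,P(x^-)}.$$
Then $P\in\mathcal O(\phi_s,\kappa)$. We claim that $(\phi,\kappa)\in K^*$.

Take any $t\in T(\mathcal Y)$ and $A\subseteq\mathcal Y$. Applying (8) with $ts$ on the left and $s$ on the right, we get
$$\phi_t\times\phi_s\times P\times\phi_s\in\mathcal M_{ts^3}.$$
Consider the map
$$(y,x_1,x_2,x_3)\mapsto\begin{cases}(y,x_2,x_3)&\text{if }y\in A,\\(y,x_1,x_2)&\text{if }y\notin A.\end{cases}$$
By (R1) and (R3), it sends $ts^3$ to $ts^2$. The image $Q$ of the product above therefore belongs to $\mathcal M_{ts^2}$, and
$$Q(y,x^+,x^-)=\begin{cases}\phi_t(y)\,P(x^+)\,\phi_s(x^-)&\text{if }y\in A,\\ \phi_t(y)\,\phi_s(x^+)\,P(x^-)&\text{if }y\notin A.\end{cases}$$
By (4) this section lies in $\mathcal C_t$. Dividing by $\phi_s(x^+)P(x^-)>0$, we obtain
$$(\kappa I_A+I_{A^c})\,\phi_t\in\mathcal C_t\quad\text{for all }t\text{ and }A.\tag{10}$$
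The gambles $\kappa I_A+I_{A^c}$ are the vertices of the cube $[1,\kappa]^{\mathcal Y}$. Thus (10) is equivalent to $(\phi,\kappa)\in K^*$, and the claim follows.

We have shown that every extreme point of $\mathcal M_s$ belongs to the right-hand side of (3) for $K=K^*$. The opposite inclusion holds by the definition of $K^*$.

It remains to see that $K^*$ is a panel. It is non-empty, stable under decreasing $\kappa$, and closed by (10). For any of its elements, $\phi_b$ is positive and the odds in $\mathcal O(\phi_b,\kappa)\subseteq\mathcal M_b$ vary by the factor $\kappa^2$. Hence $\kappa^2\le\rho$, and $K^*$ is compact.

*Uniqueness.* Any representing panel $K$ is included in $K^*$. Suppose that $(\psi,\lambda)\in K^*\setminus K$. By Definition 4, there is some $\mu\in(0,\lambda)$ such that $\kappa<\mu$ whenever $(\psi,\kappa)\in K$. The set
$$F:=\{\phi:(\phi,\kappa)\in K\text{ for some }\kappa\ge\mu\}$$
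is compact and does not contain $\psi$. So $\psi$ is separated from $F$ by its values on finitely many models. Letting $t$ be their product, we find $\eta>0$ such that, for each $\phi\in F$, the previsions $\phi_t$ and $\psi_t$ differ by at least $\eta$ on some event.

Let $A_n$ be the set of outcomes of $t^n$ in which the relative frequency of every event is within $\eta/2$ of its probability under $\psi_t$. By Chebyshev's inequality,
$$\psi_{t^n}(A_n)\to1,\qquad\phi_{t^n}(A_n)\le\frac1{n\eta^2}\quad\text{for }\phi\in F.$$
On the space of $t^nb^2$, consider the gamble
$$f_n:=\mu I_{A_n\times\{(0,1)\}}-I_{A_n\times\{(1,0)\}}.$$
Every expert gives the same probability to these two events. Hence, if $(\phi,\kappa)\in K$ and $Q\in\mathcal O(\phi_{t^nb^2},\kappa)$, we have $Q(f_n)\ge0$ when $\kappa\le\mu$, and $Q(f_n)\ge-\kappa/(n\eta^2)$ otherwise. Since $K$ represents the calculus and $\kappa$ is bounded on $K$,
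$$\liminf_n\underline P_{t^nb^2}(f_n)\ge0.$$
On the other hand, $(\psi,\lambda)\in K^*$. Giving weight $\lambda$ to the second event and weight $1$ to its complement yields
$$\underline P_{t^nb^2}(f_n)\le-\frac{\lambda-\mu}{\lambda}\,\psi_{t^n}(A_n)\,\psi_b(0)\,\psi_b(1).$$
The right-hand side has a negative limit, because $\psi_b\in\mathcal M_b$ is positive. This is a contradiction. □

Together with Proposition 1, this is a classification. For any system satisfying (T1)–(T3), the non-degenerate conforming ways of assigning betting rates correspond bijectively to the panels for which some binary model $b$ has $0<\phi_b(1)<1$ for all members.

Non-degeneracy cannot be dropped:

**Example 3.** Let $T(\mathcal X)$ consist of the non-empty subsets of $\mathcal X$, with $s[t_x]_x:=\bigcup_{x\in s}t_x$ and $\underline P_s(f):=\min_{x\in s}f(x)$. This calculus satisfies (a)–(c), but it has no expert. The model $v:=\{0,1\}$ is fixed by the transposition of $0$ and $1$, which forces $\phi_v(1)=1/2$. It is also the image of $v^2$ under $(i,j)\mapsto ij$, which then forces $\phi_v(1)=1/4$. ◊

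The taxes can account for a difference between epistemic and strong independence:

**Example 4.** Consider two binary variables whose first values have probability in $[0.4,0.5]$, as in [11, Example 3]. The credal set of their independent natural extension has six extreme points [14, Section 9.3.4]. Four are products of extreme marginals, and the others are $\frac1{11}(2,3,3,3)$ and $\frac19(2,2,2,3)$.

In Example 2 take five indices, and define models $s,t$ as follows. Four indices have $\kappa_i=1$ and carry the four pairs of extreme marginals. The fifth has $\kappa_5=\kappa:=\sqrt{3/2}$ and gives odds $1/\kappa$ to the first value of each variable. Then $\underline P_s,\underline P_t$ are the given marginals.

The joint of the fifth expert is proportional to $(\kappa^{-2},\kappa^{-1},\kappa^{-1},1)$. The weights $(1,\kappa,\kappa,1)$ and $(\kappa,1,1,\kappa)$ turn it into the two extreme points that do not factorise. Thus $\mathcal M_{st}$ contains all six extreme points, and by Theorem 2(b) we conclude that $\underline P_{st}=\underline P_s\otimes\underline P_t$. ◊

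## 6 Dominance, strong products and closed classes

Two properties of a joint are related to the strong product in [11]. The first is the dominance condition
$$\underline P(g-f)\ge\min_{x\in\mathcal X}\underline P(g-f^x)\quad\text{for all gambles }f,g\text{ on }\mathcal X\times\mathcal Y,\tag{11}$$
where $f^x(x',y):=f(x,y)$. One precise coin is enough to derive it for every product.

**Corollary 1.** *Suppose that some coin satisfies (5) with $\alpha=\beta$. This holds, in particular, in a conforming calculus in which some event has a precise probability in $(0,1)$. Then there is a set $L$ of experts such that*
$$\underline P_s(f)=\min_{\phi\in L}\phi_s(f)$$
*for every model $s$ and gamble $f$. Every $\underline P_{st}$ is then a lower envelope of stochastic products and satisfies (11).*

*Proof.* In the particular case, the indicator of the event defines a coin with precise odds, and Lemma 3 gives (5) with $\alpha=\beta$. The representation is Theorem 1 with $\rho=1$. For $Q=\phi_s\times\phi_t$ with $\phi\in L$,
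$$Q(g-f)=\sum_x\phi_s(x)\,Q(g-f^x)\ge\min_x\underline P_{st}(g-f^x),$$
and minimising over $L$ gives (11). □

The second property is that of being dominated by the strong product. Example 4 shows that it may hold for a particular pair of imprecise models. Under bounded dilation, it holds for all pairs only in the precise case.

**Corollary 2.** *If some coin has bounded dilation and $\underline P_{st}\le\underline P_s\boxtimes\underline P_t$ for all $s,t$, then every $\underline P_s$ is linear. In particular, this is so in a non-degenerate calculus with*
$$\underline P_s\otimes\underline P_t\le\underline P_{st}\le\underline P_s\boxtimes\underline P_t\quad\text{for all }s,t.$$

*Proof.* Let $P,P'\in\mathcal M_s$. By induction, $P^n\times(P')^n\in\mathcal M_{s^ns^n}$. Lemma 1 gives $P(x)^n\le\rho P'(x)^n$ for all $n$ and $x$, whence $P=P'$. For the second statement, dominating the independent natural extension implies (4), and hence (5). □

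So far the models have been allowed to carry information beyond their betting rates. Call a calculus a *closed class of lower previsions* when, on every space, the map $s\mapsto\underline P_s$ is injective and its range is closed under pointwise limits.

**Theorem 3.** *Up to renaming the models, the non-degenerate conforming calculi that are closed classes of lower previsions are exactly the following, one for each $\kappa\in[1,\infty)$. The models are the credal sets $\mathcal O(P,\kappa)$, with $P$ any linear prevision, and*
$$\mathcal O(P,\kappa)\big[\mathcal O(P_x,\kappa)\big]_x=\mathcal O\Big(\sum_xP(x)P_x,\ \kappa\Big).\tag{12}$$

*Proof.* The upper probability of $x$ under $\mathcal O(P,\kappa)$ is $\kappa P(x)/(1+(\kappa-1)P(x))$, which is strictly increasing in $P(x)$. For fixed $\kappa$ the model thus determines its centre $P$, and (12) is well defined. By Proposition 1 and Theorem 2 it gives a non-degenerate conforming calculus. This class is closed, because the lower prevision depends continuously on $P$.

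Conversely, let $K$ be the panel of a non-degenerate conforming closed class, and let $\kappa$ be the largest second coordinate in $K$. Suppose that two different experts $\phi,\psi$ occur in $K$. Taking an image if necessary, we find a binary model $t$ and a number $\theta$ with $\phi_t(1)<\theta<\psi_t(1)$.

Let $v_n$ be the image of $t^n$ under the indicator of the event that the frequency of ones exceeds $\theta$. By the weak law of large numbers, $\phi_{v_n}(1)\to0$ and $\psi_{v_n}(1)\to1$. Hence $\underline P_{v_n}$ converges to the vacuous lower prevision, which by closedness is $\underline P_v$ for some model $v$. By (T4) and injectivity, $v$ is fixed by the transposition of $0$ and $1$. Every expert therefore assigns it the uniform distribution, and (3) gives $\underline P_v(1)\ge1/(1+\kappa)>0$, a contradiction.

Thus a single expert $\phi$ occurs in $K$, and $\mathcal M_s=\mathcal O(\phi_s,\kappa)$ for all $s$. This gives (12). If $b$ is a coin, the largest mass of $\phi_{b^n}$ tends to zero. The images of these previsions under maps to a given space are therefore dense among its linear previsions. By closedness, every $\mathcal O(P,\kappa)$ is a model. □

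## 7 Conclusions

For one pair of marginals, conformity with independence leaves room for many joints. When it is required of a single rule throughout a non-degenerate calculus, it determines a unique panel of precise experts, and the only departure from sensitivity analysis is a constant tax for each of them. If we also want the models to be a closed class of lower previsions, only a one-parameter family of theories remains.

The alternative is described by Theorem 1. A non-degenerate calculus that is not within a bounded factor of sensitivity analysis must allow irrelevant experiments to dilate the odds of every coin without bound. Walley's theory with the marginal extension is of this kind.

Our results concern betting rates, and do not classify any further information that the models may carry. We have also left open the degenerate calculi, in which every event has lower probability zero or upper probability one. Finally, we have compounded models only over finite spaces. It would be useful to know when the experts can be taken to be conglomerable if infinite compounds are allowed.
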